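# Reinforcement Learning and Collusion without Hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possnig (2022) determines which hyperbolic equilibria of a repeated game are learned by actor-critic algorithms. This paper drops hyperbolicity and gives necessary and sufficient conditions. With stepsizes of order $1/t$ and locally smooth best responses, a set of equilibria is learned with positive probability if and only if its basin under the best-response dynamics has positive volume. For small enough stepsizes the same test decides non-convergent outcomes too. It fails for every Robbins-Monro stepsize $t^{-a}$ with $a<1$. If the critics add a vanishing random bonus, then in every game with Lipschitz primitives the limit set is almost surely a sink of the dynamics. In a Cournot duopoly, an unstable collusive equilibrium can be learned.

**JEL classification.** C73, D43, D83.

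**Keywords.** Multi-Agent Reinforcement Learning, Stochastic Approximation, Collusion, Attractors.

## 1. Introduction

When firms hand their decisions to learning algorithms, predicting the market means predicting where the algorithms end up. Possnig (2022, Propositions 1 and 2) reduces this to an eigenvalue test. An equilibrium is learned with positive probability if all eigenvalues of the linearized best-response dynamics have negative real part, and is not learned if one has positive real part.

The test is silent when the leading eigenvalue has zero real part, and at kinks or jumps of the best response. It also does not say what happens when policies fail to converge. I give two characterizations that cover these cases.

The first concerns the unmodified algorithm with stepsizes of order $1/t$. An equilibrium at which best responses are smooth, however degenerate, is learned exactly when it attracts a set of initial policies of positive volume. The same holds for arbitrary Borel sets of equilibria. With small enough stepsizes it holds for all limit sets in the smooth region. The noise need not have a density. Among power-law stepsizes, $1/t$ is the only one for which the criterion is valid.

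The second allows all Robbins-Monro stepsizes and needs neither concavity nor differentiability. From time to time each algorithm tries a random action, provided its critic rates that action as almost optimal. The limit set is then almost surely a chain transitive set that small perturbations cannot leave. Every neighborhood of such a set contains the limit set with positive probability.

Both results allow the critic an asymptotic bias of any size. Both restrict its vanishing error, and Section 3 shows that some restriction is unavoidable.

### Relation to the Literature

Firstly, there are the non-convergence theorems of Pemantle (1990), Benaïm (1999), Benaïm and Faure (2012), Raimond and Tarrès (2023) and Qiu et al. (2026). These need an exponentially expanding direction, or repulsion in all directions. Pemantle (1991) and Karatapanis (2021) treat rest points that attract from one side, in dimension one. I know of no earlier necessary and sufficient condition for general degenerate rest points.

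The closest precursor of Proposition 1 is Benaïm (1996), who shows that with rapidly decreasing stepsizes the algorithm is asymptotic to some orbit. The new step is to identify which orbits occur: the null sets are those of Lebesgue measure. Judging attraction by volume is Milnor's (1985) idea. Obtaining a density from a sufficiently accurate Gaussian approximation is an idea of Fournier and Printems (2010) and Debussche and Romito (2014).

Secondly, the sinks of Proposition 3 come from Conley (1978). Ruelle (1981) relates them to small random perturbations of a dynamical system, and Papadimitriou and Piliouras (2019) propose them as a solution concept. Here a single run of a learning rule has a sink as its exact limit set, even when the dynamics are multivalued. Experimenting in ever finer stages is reminiscent of Germano and Lugosi (2007).

Thirdly, on algorithmic collusion, Possnig (2026) applies the stability approach to Bertrand competition. Ashkenazi-Golan et al. (2024) prove local convergence to strict equilibria with finitely many actions. Wang and Wu (2026) study selection by stochastic stability under a different learning rule.

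Sections 2 and 3 set up the model. Section 4 states the results, and Section 5 applies them. Section 6 concludes, and the appendix has the remaining proofs.

## 2. Reinforcement Learning

An agent observes a state $s$ in a finite set $S$ and picks an action $q$ from a compact interval. She earns $u(q,s)$, and the state moves to $s'$ with probability $T_{ss'}(q)$. With discount factor $\delta\in(0,1)$, her action values solve

$$Q^*(s,q)=u(q,s)+\delta\sum_{s'}T_{ss'}(q)\max_{q'}Q^*(s',q').\tag{1}$$

An actor-critic algorithm stores an estimate of $Q^*$, the critic. In each period it shifts its policy slightly toward the critic's maximizer.

## 3. Multi-Agent Reinforcement Learning

There are $n$ algorithms, with payoffs and transitions Lipschitz in the action profile. A policy profile $\rho$ has one coordinate $j=(i,s)$ for each algorithm and state. It lies in a box $X=\prod_jX_j\subset\mathbb R^d$, where $d=n|S|$.

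Let $Q^{i*}(s,q,\rho^{-i})$ solve (1) when the opponents keep their policies fixed. The critic's target is

$$Q_j(q,\rho)=Q^{i*}(s,q,\rho^{-i})+g_j(q,\rho),$$

where the bias $g_j$ is any Lipschitz function. Then $Q_j$ is Lipschitz. A profile outside $X$ is evaluated at its nearest point in $X$.

Let $B_j^\varepsilon(\rho)$ be the actions whose value is within $\varepsilon$ of $\max_qQ_j(q,\rho)$. Put $B^\varepsilon=\prod_jB_j^\varepsilon$ and $B=B^0$. The best-response dynamics are

$$\dot\rho\in F(\rho)=\operatorname{conv}B(\rho)-\rho .\tag{2}$$

When $g=0$, the fixed points of $B$ are the Markov-perfect equilibria.

**Definition 1.** Actor-critic Q-learning (ACQ) is the recursion

$$\rho_{t+1}=\rho_t+\alpha_t\,[\,b_t-\rho_t+M_{t+1}\,],$$

where coordinate $j$ of the target $b_t\in X$ maximizes an estimate $Q_{j,t}$. Both $\rho_t$ and $b_t$ are measurable with respect to the history $\mathcal F_t$.

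**Assumption 1.**

1. The deterministic stepsizes $\alpha_t\in(0,1)$ satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.
2. Given $\mathcal F_t$, the noise $M_{t+1}$ has mean zero, uniformly bounded variance and full support.
3. $\sup_{j,q}|Q_{j,t}(q)-Q_j(q,\rho_t)|\le\eta_t$ for a deterministic sequence $\eta_t\to0$.

Constants $C$ may change from line to line. Set $\tau_t=\sum_{u<t}\alpha_u$ and $\Delta_t=\sup_{u\ge v\ge t}|\sum_{m=v}^u\alpha_mM_{m+1}|$. Suppose $x_{u+1}=x_u+\alpha_u(b_u-x_u)$ for $u\ge t$. Summation by parts and Doob's inequality give

$$|\rho_u-x_u|\le e^{-(\tau_u-\tau_t)}|\rho_t-x_t|+\Delta_t,\qquad \mathbb E[\Delta_t^2\mid\mathcal F_t]\le C\sum_{u\ge t}\alpha_u^2 .\tag{3}$$

So the set $L$ of limit points of $(\rho_t)$ is almost surely a compact subset of $X$.

A compact set is *internally chain transitive* (ICT) if any two of its points can be joined by arbitrarily long pieces of solutions inside it, with arbitrarily small jumps. Whenever $b_t\in B^{o(1)}(\rho_t)$ and $\Delta_t\to0$, the set $L$ is ICT. It is therefore *invariant*: each of its points lies on a complete solution contained in $L$ (Benaïm, Hofbauer and Sorin 2005, Theorem 3.6 and Lemma 3.5).

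A merely vanishing error cannot rule out any equilibrium $p$. If $b_t=p$ for all $t$, then $\rho_t\to p$ by (3). Thus $p\in B^{o(1)}(\rho_t)$, and $p$ maximizes a critic whose error vanishes almost surely.

## 4. Limiting Behavior

### 4.1. Ordinary Exploration

Let $\mathcal U$ be an open set on which $B$ is single-valued and $C^3$. Nothing more is assumed outside $\mathcal U$.

**Assumption 2.** For some $\kappa\in(0,1]$:

1. $\bar a=\limsup t\alpha_t$ is finite and $\alpha_t=t^{-1+o(1)}$.
2. $\mathbb E[|M_{t+1}|^{2+\kappa}\mid\mathcal F_t]\le C$. The conditional covariance is $\Omega(\rho_t)$, with $\Omega$ bounded, Lipschitz and uniformly positive definite.
3. $|b_t-B(\rho_t)|\le Ct^{-1/2-\kappa}$ whenever $\rho_t\in\mathcal U$.

Part 3 is a polynomial form of the square-summability customary in non-convergence theorems.

**Definition 2.** Let $\mathcal K$ be a family of nonempty compact subsets of $\mathcal U$, Borel in the Hausdorff metric. Its *basin* is the set of points whose forward orbit under (2) stays in $\mathcal U$ and has its $\omega$-limit set in $\mathcal K$.

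**Proposition 1.** *Under Assumptions 1 and 2,*

$$P[L\in\mathcal K]>0\iff\text{the basin of }\mathcal K\text{ has positive Lebesgue measure}\tag{4}$$

*in each of the following cases:*

*(a) $\mathcal K$ consists of singletons;*

*(b) $\mathcal K$ is arbitrary and $\bar a=0$;*

*(c) $\mathcal K$ is arbitrary, $\mathcal U$ is convex and $\bar a\sup_{\mathcal U}\|DF\|<\kappa/200$.*

*Proof Sketch.* Discard the strongly contracting directions and run the dynamics backward from $\rho_t$ for time $\tau_t$. The resulting points converge to a random initial condition $Z$, whose orbit the algorithm follows. Given $\mathcal F_t$, the variable $Z$ is Gaussian up to an error polynomially smaller than its spread. This holds at every scale, so $Z$ has a density, which gives necessity. Starting near a density point of the basin gives sufficiency.

A linearly stable equilibrium attracts a neighborhood, and a linearly unstable one has a null basin. So (a) reduces to the eigenvalue test where that test applies. If best responses are interior and smooth on all of $X$, one can take $\mathcal U=\operatorname{int}X$. Then (b) and (c) decide every long-run outcome. Case (b) holds in all such games with, for instance, $\alpha_t=1/(t\log t)$.

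**Proposition 2.** *There is an instance of the model with $F$ of class $C^\infty$ near a rest point $p$, Gaussian noise and $\eta_t=0$, with the following property. The basin of $p$ has nonempty interior, yet $P[\rho_t\to p]=0$ whenever $\alpha_t=t^{-a}$ for large $t$, with $1/2<a<1$.*

### 4.2. Exploration by the Critic

I now drop Assumption 2 and all smoothness.

**Definition 3.** A compact set $A$ is *trapping* if there are a neighborhood $U$ of $A$ and a time $T$ such that every solution of (2) starting in $U$ lies in $A$ from time $T$ on. A *sink* is a nonempty ICT set that is an intersection of trapping sets.

For $k\ge1$ let

$$h_k=2^{-4^k},\qquad N_k=h_k^{-k},\qquad p_k=h_k^{kN_k}.$$

Choose dates $T_k$ with $\sup_{u\ge T_k}\eta_u\le h_k^2$ and $\sum_{u\ge T_k}\alpha_u^2\le h_k^4$.

**Definition 4.** *ACQ with trials* follows Definition 1 except during episodes.

- An episode of level $k$ starts after $T_k$. It has $N_k$ consecutive blocks of periods, each with total stepsize in $[h_k,2h_k]$.
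- At its start, a private uniform trial action in $X_j$ is drawn for each block and coordinate $j$. During the block, this action is the target whenever its estimated value is within $\sqrt{h_k}$ of the maximum.
- The level starts at $1$. When a level-$k$ episode is due, a public coin cancels it with probability $p_k^2$ and raises the level to $k+1$.

Draws and coins are mutually independent and independent of the past. The waiting times between episodes are fixed in advance and may be arbitrarily long.

Equivalently, the critic adds a bonus $\sqrt{h_k}$ at the trial action. The level tends to infinity almost surely, so the critic's total error still vanishes. Given $(\alpha_t)$ and $(\eta_t)$, the schedule does not depend on the game.

**Proposition 3.** *Under Assumption 1, the limit set of ACQ with trials is almost surely a sink. For every open set $V$,*

$$P[L\subset V]>0\iff V\text{ contains a sink}.$$

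*Proof Sketch.* With the targets held fixed, the policy update is a contraction, however discontinuous $B$ is. A lucky list of trials can therefore make the algorithm follow any chain of solutions. Such luck is far likelier than the end of a level. When a level ends, the algorithm has thus already come close to every point it could still reach.

An asymptotically stable equilibrium is a sink with no other invariant set nearby, so it is learned with positive probability. A trapping set that contains a rest point also contains every orbit emanating from it, and every connected set of rest points through it. In particular, hyperbolic unstable equilibria are not learned.

## 5. Learning to Collude in a Cournot Game

Two firms choose outputs in $[0,3/2]$. Producing $q$ against $y$ earns $u(q,y)=q(3-q-y)$. The Cournot output is $1$, with profit $1$, and half the monopoly output is $3/4$. There are two states and $g=0$. Let $\sigma(y)$ be the profile in which both firms produce $1$ in state $0$ and $y$ in state $1$.

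**Proposition 4.** *Let $\delta>9/17$. Each statement below holds, under Assumptions 1 and 2 with $\mathcal U$ a neighborhood of $\sigma(3/4)$, for some smooth positive transition probabilities that depend only on the state and total output.*

1. *For all $y$ in an open interval $I\ni3/4$, $\sigma(y)$ is an equilibrium. For Borel $E\subset I$, convergence to a point of $\sigma(E)$ has positive probability if and only if $E$ has positive length.*
2. *The equilibrium $\sigma(3/4)$ is not Lyapunov stable, but is learned with positive probability.*

*Under ACQ with trials, all these convergence events have probability zero.*

In the first case collusion is learned with positive probability, although each equilibrium in $\sigma(I)$ has probability zero.

*Proof.* Choose $\nu>0$ with $\beta=\delta(1-\nu)>9/17$. With probability $\nu$ the next state is uniform. Otherwise state $0$ persists, and state $1$ persists with probability $p(Y)$, where $Y=q+y$. Write $D=1-\beta p$.

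Against outputs $(y_0,y_1)$, the best response in state $0$ is $(3-y_0)/2$, with profit $\pi=(3-y_0)^2/4$. The difference $v$ between the two states' values solves $\max_q\{u(q,y_1)-\pi-D(q+y_1)v\}=0$. Hence the best response in state $1$ maximizes $(u-\pi)/D$.

Take $c\in(8(1-\beta),64/17)$. Choose a smooth $D_0$ with values in $[1-\beta,1]$ that equals $c(Y-1)^3$ near $3/2$ and is everywhere at least $\min\{c(Y-1)^3,1\}$. Direct computation gives

$$\frac{\partial}{\partial q}\,\frac{u(q,y)-1}{(Y-1)^3}=\frac{(q-y)(Y-4)}{(Y-1)^4}.$$

At $y=3/4$ we have $u-1\le17/64<1/c$, and $u<1$ when $Y\le1$. So $q=3/4$ is the unique maximizer of $(u-1)/D_0$, with value $1/c$, and it is nondegenerate.

Let $D=D_0e^{\chi}$, with $\chi$ smooth, $C^2$-small and supported near $3/2$. Best responses are then smooth near $\sigma(3/4)$. The line $\{\sigma(y)\}$ is locally invariant, and on it $\dot y$ has the sign of $-\chi'(2y)$.

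Take $\chi=0$ for statement 1. For statement 2, take $\chi'(Y)=\epsilon(Y-3/2)^2$ near $3/2$ with $\epsilon>0$, so that $3/4$ attracts from above and repels below.

In both cases the Jacobian at the equilibria is block triangular, with eigenvalues $-1/2,-3/2,-2,0$. The zero eigenvalue belongs to the line. By the reduction theorem quoted in Appendix A.1, a basin has positive volume exactly when its intersection with the line has positive length. Proposition 1(a) gives both statements. None of these equilibria is a sink, so Proposition 3 gives the last claim. ∎

## 6. Conclusion

Away from hyperbolic equilibria, what algorithms learn depends on how they explore. Ordinary exploration with harmonic stepsizes selects by the volume of the basin, while exploration by the critic selects sinks. Proposition 3 makes no claim about speed, and its schedule is extremely slow. An exact criterion for ordinary exploration with stepsizes $t^{-a}$, $a<1$, remains open. By Proposition 2 it must use more than volume.

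## Appendix A. Proofs

### A.1. Proof of Proposition 1

Put $\theta=\kappa/200$ and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Write $w=(z,y)\in\mathbb R^c\times\mathbb R^{d-c}$, and let $\Pi$ be the projection on $z$.

Consider the flow $\varphi$ of a globally Lipschitz field $(f(z),k(z,y))$, and let $\psi$ be the flow of $f$. Call $\varphi$ *tame* if there are $\ell,\lambda>0$ with $\bar a\ell<\theta$ such that, for $s\ge0$:

- $\varphi_s$ has Lipschitz constant at most $e^{\ell s}$;
- $\|D\psi_{\pm s}\|\le e^{\ell s}$ and $\|D^2\psi_{-s}\|\le Ce^{2\ell s}$;
- the $y$-part of $\varphi_s(z,y)$ has norm at most $e^{-\lambda s}|y|$.

Then $e^{\ell\tau_t}\le Ct^\theta$. Also $t^{-1-\theta}/C\le\alpha_t\le C/t$.

**Lemma 1.** *Let $\varphi$ be tame. For $t\ge t_0$, let an adapted process satisfy*

$$w_{t+1}=\varphi_{\alpha_t}(w_t)+\alpha_t(\xi_{t+1}+e_{t+1}),\qquad \mathbb E_t|e_{t+1}|\le Ct^{-1/2-\kappa/2}.$$

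*Suppose $\xi$ is a martingale difference that satisfies Assumption 2.2 with covariance $\Gamma(w_t)$. Then there is a random $Z\in\mathbb R^c$ such that:*

1. *$w_t-(\psi_{\tau_t}Z,0)\to0$ almost surely, and $\mathbb E_t\sup_{u\ge t}|w_u-(\psi_{\tau_u}Z,0)|\le|y_t|+Ct^{-1/4}$.*
2. *$Z$ has a density.*
3. *If $Z^*$ is a density point of a Borel set $G$, then for large $t$ there is a nonempty open set $O_t$, within $t^{-1/4}$ of $(\psi_{\tau_t}Z^*,0)$, such that $P[Z\in G\mid\mathcal F_t]\ge1/2$ on $\{w_t\in O_t\}$.*

*The constants and the sets $O_t$ do not depend on $t_0$.*

*Proof.* If $c=0$, give the point $\mathbb R^0$ measure one. Only the estimate on $y$ below is then needed.

*Step 1: the limiting orbit.* Let $Z_u=\psi_{-\tau_u}(z_u)$ and $J_u=D\psi_{-\tau_{u+1}}(\psi_{\alpha_u}z_u)\Pi$. Then $\|J_u\|\le Cu^\theta$, and Taylor's formula gives

$$Z_{u+1}-Z_u=\alpha_uJ_u\xi_{u+1}+e'_{u+1},\qquad \mathbb E_u|e'_{u+1}|\le Cu^{-3/2-\kappa/2+2\theta}.\tag{5}$$

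So $Z_u$ converges to some $Z$, and Doob's inequality gives $\mathbb E_t\sup_{u\ge t}|Z_u-Z|\le Ct^{-1/2+\theta}$. Since $|z_u-\psi_{\tau_u}Z|\le Cu^\theta|Z_u-Z|$, summing over dyadic ranges of $u$ yields

$$\mathbb E_t\sup_{u\ge t}|z_u-\psi_{\tau_u}Z|\le Ct^{-1/2+2\theta}.$$

Let $R_u=\sum_{v\ge u}\alpha_v(\xi_{v+1}+e_{v+1})$, so that $\mathbb E_t\sup_{u\ge t}|R_u|\le Ct^{-1/2}$. The sequence $\tilde w_u=w_u+R_u$ satisfies $\tilde w_{u+1}=\varphi_{\alpha_u}(\tilde w_u)+O(\alpha_u|R_u|)$. Hence

$$|\tilde y_{u+1}|\le e^{-\lambda\alpha_u}|\tilde y_u|+C\alpha_u|R_u|.$$

Thus $y_u\to0$ and $\sup_{u\ge t}|y_u|\le|y_t|+C\sup_{u\ge t}|R_u|$. This proves part 1.

*Step 2: Gaussian approximation.* Fix $t$ and an $\mathcal F_t$-measurable $\bar w$ with $|\bar w-w_t|\le t^{-1/4}$. Let $\bar w_u=\varphi_{\tau_u-\tau_t}(\bar w)$ and $V_u=(|w_u-\bar w_u|^2+1/t)^{1/2}$. The function $(|x|^2+1/t)^{1/2}$ is 1-Lipschitz, with Hessian bounded by $\sqrt t$. Therefore

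$$\mathbb E_uV_{u+1}\le e^{\ell\alpha_u}V_u+C\sqrt t\,\alpha_u^2+\alpha_u\mathbb E_u|e_{u+1}|,$$

and iteration gives

$$\mathbb E_t|w_u-\bar w_u|\le Ct^{-1/4}u^\theta.\tag{6}$$

Define $\bar J_u$ as $J_u$, with $\bar z_u$ in place of $z_u$. Then $\|J_u-\bar J_u\|\le Cu^{2\theta}\min\{1,|w_u-\bar w_u|\}$. Put $H=\sum_{u\ge t}\alpha_u\bar J_u\xi_{u+1}$. By (5), (6) and orthogonality of martingale increments,

$$\mathbb E_t|Z-Z_t-H|\le Ct^{-5/8+5\theta/2}+Ct^{-1/2-\kappa/2+2\theta}.\tag{7}$$

Let $\Sigma=\sum_{u\ge t}\alpha_u^2\bar J_u\Gamma(\bar w_u)\bar J_u^{\top}$. The singular values of $D\psi_{-\tau_{u+1}}$ are at least $u^{-\theta}/C$. So, with $s_t=t^{-1/2-2\theta}$,

$$C^{-1}s_t^2I\le\Sigma\le Ct^{-1+2\theta}I.$$

I compare $H$ with $N(0,\Sigma)$ by Lindeberg's method. Convolve a 1-Lipschitz test function with $\gamma_r=N(0,r^2I)$, which changes it by at most $Cr$. The result has Hessian at most $C/r$, and second-order Taylor remainder at most $Cr^{-1-\kappa}|x|^{2+\kappa}$.

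Exchange the terms of $H$ one at a time for independent centered Gaussians with covariances $\alpha_u^2\bar J_u\Gamma(\bar w_u)\bar J_u^\top$. In the $u$-th exchange, the earlier terms are the original ones and the later terms are Gaussian. First-order terms have mean zero, and (6) bounds the difference of the second-order terms. The total error is at most

$$Cr+Cr^{-1}t^{-5/4+3\theta}+Cr^{-1-\kappa}t^{-1-\kappa+3\theta}.$$

Take $r=r_t=t^{-1/2-\kappa/10}$. Every term here and in (7) is then $O(r_t)$. In the Wasserstein distance $W_1$,

$$W_1\big(\operatorname{Law}(Z\mid\mathcal F_t),\,N(Z_t,\Sigma)\big)\le Cr_t.\tag{8}$$

*Step 3: total variation.* Let $\mu=\operatorname{Law}(Z\mid\mathcal F_t)$ and $\nu_t=N(Z_t,\Sigma)$. For $u>t$, apply (8) at date $u$ with $\bar w=w_u$, and average. This gives a mixture $\nu_u$ of Gaussians, each with covariance at least $s_u^2I/C$, such that $W_1(\mu,\nu_u)\le Cr_u$.

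Put $\sigma_u=\sqrt{r_us_u}$. For $u\ge t$ and $\sigma\in[\sigma_{2u},\sigma_u]$, in total variation norm,

$$\|\mu*\gamma_\sigma-\nu_u\|\le\|(\mu-\nu_u)*\gamma_\sigma\|+\|\nu_u*\gamma_\sigma-\nu_u\|\le\frac{Cr_u}{\sigma}+\frac{C\sigma}{s_u}\le Cu^{-\kappa/25}.$$

Along $u=2^mt$, the measures $\mu*\gamma_{\sigma_u}$ are therefore Cauchy in total variation. They converge weakly to $\mu$, so $\mu$ has a density. This proves part 2. Summing the bounds also gives

$$\|\mu-N(Z_t,\Sigma)\|\le Ct^{-\kappa/25}.\tag{9}$$

*Step 4: positivity.* Take $\bar w=(\psi_{\tau_t}Z^*,0)$, so that $\Sigma$ is deterministic. Let $m$ be uniform on the ball of radius $t^{-1/3}$ about $Z^*$. Since $\|\Sigma\|^{1/2}=o(t^{-1/3})$ and $Z^*$ is a density point, the mean of $N(m,\Sigma)(G)$ tends to one.

For large $t$, the points $m$ of the ball with $N(m,\Sigma)(G)>3/4$ thus form a nonempty open set. Let $O_t$ consist of the points $(\psi_{\tau_t}m,y)$ with such $m$ and $|y|<t^{-1/3}$. These are within $Ct^{\theta-1/3}\le t^{-1/4}$ of $\bar w$, and (9) gives part 3. □

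**Lemma 2.** *Let $U$ be open with compact closure in $\mathcal U$. Let $\Phi$ be a $C^2$ diffeomorphism of $\mathbb R^d$, affine outside a bounded set, that carries $F|_U$ to the generator of a tame flow. Then (4) holds whenever all members of $\mathcal K$ lie in $U$.*

*Proof.* Let $G$ be the set of $Z$ such that $(\psi_sZ,0)$ has $\omega$-limit set $\Phi(K)$ for some $K\in\mathcal K$. The $\varphi$-orbit of $(Z,y)$ has such a limit set exactly when $Z\in G$. All orbits concerned eventually stay where the two flows are conjugate, and time-$m$ maps preserve null sets. Taking a union over integers $m$ shows that the basin of $\mathcal K$ is null if and only if $G$ is null.

Fix $t_0$. Set $w_t=\Phi(\rho_t)$ from $t_0$ up to and including the first date with $\rho_t\notin U$. Before that date the recursion of Lemma 1 holds, with $\xi_{t+1}=D\Phi(\rho_t)M_{t+1}$ and

$$|e_{t+1}|\le C\big(t^{-1/2-\kappa}+\alpha_t(1+|M_{t+1}|^2)\big).$$

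The covariance is $\Gamma=(D\Phi\,\Omega\,D\Phi^\top)\circ\Phi^{-1}$. After the exit, continue with $e=0$ and auxiliary Gaussian noise of covariance $\Gamma(w_t)$.

Suppose $P[L\in\mathcal K]>0$. For some $t_0$, with positive probability $L\in\mathcal K$ and there is no exit. On that event $Z\in G$ by Lemma 1.1. So $G$ is not null, by Lemma 1.2.

Conversely, suppose $G$ is not null. For some $\epsilon>0$ and $T$, it has a subset $G'$ of positive measure whose orbits $(\psi_sZ,0)$ stay at distance at least $\epsilon$ from the complement of $\Phi(U)$ for $s\ge T$. Apply Lemma 1.3 to $G'$ at a density point belonging to it, with $t_0=t$ large.

By full support, $P[\Phi(\rho_t)\in O_t]>0$. On this event, Lemma 1.1 and Markov's inequality show that, with conditional probability at least $1/4$, both $Z\in G'$ and $|w_u-(\psi_{\tau_u}Z,0)|<\epsilon$ for all $u\ge t$. There is then no exit, and $L\in\mathcal K$. □

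Both sides of (4) respect countable unions, so I may localize.

**Cases (b) and (c).** Exhaust $\mathcal U$ by relatively compact open sets $U$, and take $c=d$ and $\Phi=\mathrm{id}$.

In (b), multiply $F$ by a smooth cutoff that is compactly supported in $\mathcal U$ and equals one on $U$.

In (c), take a compact convex subset of $\mathcal U$ whose interior contains $\overline U$. Mollify the projection onto it with a narrow symmetric kernel. The result is smooth, 1-Lipschitz and the identity on $U$. Compose $F$ with this map.

In both cases the new field has bounded second derivatives and a Lipschitz constant $\ell$ with $\bar a\ell<\theta$. Its flow is tame by Gronwall's inequality, and Lemma 2 applies.

**Case (a).** Only rest points can be limits. It suffices to treat those in a small neighborhood $U$ of a given rest point $p$.

Suppose first that no eigenvalue of $DF(p)$ has positive real part. The reduction theorem for $C^3$ fields (Shilnikov et al. 1998, Chapter 5) provides local $C^2$ coordinates in which

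$$\dot z=f(z),\qquad \dot y=k(z,y),\qquad k(z,0)=0.$$

Here $f$ is $C^2$ and $k$ is $C^1$. The eigenvalues of $Df(0)$ have zero real part, and those of $D_yk(0)$ have negative real part.

Fix $\ell>0$ with $\bar a\ell<\theta$. Linear changes of $z$ and $y$ make $|\langle Df(0)v,v\rangle|\le\ell|v|^2/2$ and $\langle D_yk(0)v,v\rangle\le-2\lambda|v|^2$ for some $\lambda>0$. Cut off the nonlinear parts of $f$, $k$ and the coordinate change outside small balls, using a cutoff in $z$ alone for $f$. These parts then have arbitrarily small derivatives. The resulting flow is tame, and Lemma 2 applies.

Suppose instead that some eigenvalue has positive real part. Forward orbits that stay near $p$ lie in a local center-stable manifold, a $C^2$ graph $x^u=\zeta(x^{cs})$ of positive codimension. So the basin is null. Put $v(x)=x^u-\zeta(x^{cs})$. It vanishes at all rest points near $p$, and $\langle v,Dv\,F\rangle\ge0$ near $p$ in a suitable inner product.

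Raimond and Tarrès (2023, Theorem 2.2.1) show the following. Let $v_{t+1}-v_t=\alpha_t(G_t+\xi_{t+1}+r_{t+1})$ be adapted, with $\xi$ a martingale difference. Then $v_t\to0$ has probability zero on any event on which

- $\langle v_t,G_t\rangle\ge0$ eventually and $\sum|r_t|^2<\infty$;
- $\liminf\mathbb E_t|\xi_{t+1}|^2>0$ and $\limsup\mathbb E_t|\xi_{t+1}|^{2+\kappa}<\infty$.

Apply this to $v(\rho_t)$, with $v$ extended to have bounded derivatives, on the event that $\rho_t$ eventually stays in $U$. The remainder is $O(t^{-1/2-\kappa}+\alpha_t(1+|M_{t+1}|^2))$. It is square-summable because $\sum(\alpha_t|M_{t+1}|^2)^{1+\kappa/2}$ has finite mean. So $P[L\in\mathcal K]=0$ as well. ∎

### A.2. Proof of Proposition 2

For $x\ne0$ define

$$f(x)=-\operatorname{sgn}(x)\,x^2e^{-1/|x|},\qquad \Lambda(x)=-x^{-2}\big(2+\sin(1/|x|)\big),\qquad \lambda=\Lambda'f.$$

Both $f$ and $\lambda$ extend smoothly to $0$, where all their derivatives vanish. Let $F(x,y)=(f(x),\lambda(x)y)$ near $p=0$. This field is realized with two algorithms, one state and biased critics $Q_j=-(q-\rho_j-F_j(\rho))^2$.

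Along orbits $ye^{-\Lambda(x)}$ is constant and $\Lambda(x)\to-\infty$. So for small $\epsilon$ the basin contains $\{0<|x|<\epsilon,\ |y|<\epsilon e^{\Lambda(x)}\}$.

Take standard Gaussian noise, and extend $f$ and $\lambda$ with compact support. If $\rho_t\to0$, then from some large date $t_0$ the process solves

$$x_{t+1}=x_t+\alpha_t(f(x_t)+M'_{t+1}),\qquad y_{t+1}=(1+\alpha_t\lambda(x_t))y_t+\alpha_tM''_{t+1}.$$

Consider this recursion, conditional on $\mathcal F_{t_0}$ and all of $M'$. Then $y_t$ is Gaussian, with variance

$$v_t\ge C^{-1}\alpha_{u-1}^2\exp\Big(2\sum_{m=u}^{t-1}\alpha_m\lambda(x_m)\Big)\qquad(t_0<u\le t).$$

If $\limsup v_t>0$, then $y_t\to0$ has conditional probability zero. I show that this holds almost surely when $x_t\to0$.

Let $\tilde x_t=x_t+\sum_{u\ge t}\alpha_uM'_{u+1}$, so that $\tilde x_{t+1}=\tilde x_t+\alpha_tf(x_t)$. Fix $b\in(0,a-1/2)$. Almost surely $\tilde x_t-x_t=O(t^{-b})$.

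If $|\tilde x_t|\le t^{-b/4}$ for all large $t$, then $\sum\alpha_t|\lambda(x_t)|<\infty$ and $v_t$ is bounded away from zero.

Otherwise $|\tilde x_t|>t^{-b/4}$ at arbitrarily late dates. At such a date $f(x_t)=(1+o(1))f(\tilde x_t)$, so $e^{1/|\tilde x_t|}$ grows by $(1+o(1))\alpha_t$. Since $\exp(t^{b/4})$ grows faster, the inequality persists, and $e^{1/|\tilde x_t|}\sim\tau_t$. Taylor's formula now gives

$$\Lambda(\tilde x_{t+1})-\Lambda(\tilde x_t)=\alpha_t\lambda(x_t)+O\big(t^{-1-b}(\log t)^C\big).$$

Let $u$ be a date at which $1/|\tilde x_u|$ crosses a maximum of the sine, and let $t$ be the date at which it crosses the next minimum. For large $u$, $\Lambda(\tilde x_t)-\Lambda(\tilde x_u)\ge(\log\tau_u)^2$. As $\log\tau_u\sim(1-a)\log u$, we get $v_t\to\infty$ along these dates. ∎

### A.3. Proof of Proposition 3

Use the maximum norm. Because the $Q_j$ are Lipschitz,

$$b\in B^\varepsilon(x),\ b'\in X\quad\Longrightarrow\quad b'\in B^{\varepsilon+C(|b-b'|+|x-x'|)}(x').\tag{10}$$

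An *$h$-chain* is a path that solves $\dot x\in\operatorname{conv}B^h(x)-x$ apart from finitely many jumps, whose sizes sum to at most $h$ in each unit time interval.

Give period $t$ the duration $-\log(1-\alpha_t)$. The noise-free sequence in (3) then lies exactly on the path $\dot x=b_t-x$. Blocks of level $k$ have durations in $[h_k,4h_k]$.

**Lemma 3.** *Let $h$ be small and fix block durations in $[h,4h]$. Suppose $\operatorname{dist}(x,X)\le1$ and an $h$-chain from $x$ ends within $h$ of $y$. Then there are $\beta_1,\dots,\beta_N\in X$, with $N\le Ch^{-d-1}$, having the following property. The path $\hat x$ that starts at $x$ and solves $\dot{\hat x}=\beta_l-\hat x$ in block $l$ has $\beta_l\in B^{Ch}(\hat x)$ throughout that block, and ends within $Ch$ of $y$.*

*Proof.* The chain stays within distance $2$ of $X$. Divide that region into at most $Ch^{-d}$ cubes of side $h$. From time $0$, skip to the last integer time at which the chain is in its current cube. Follow it for one time unit or until it ends, and repeat. The shortened path $x(\cdot)$ has duration at most $Ch^{-d}$, and its jumps total at most $Ch$ per unit time. Prolong it by a solution of (2) to the end of a block.

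Within a block, $x(\cdot)$ moves by at most $Ch$. Let $\beta_j^+$ and $\beta_j^-$ be the supremum and infimum of the sets $B_j^h(x(s))$ over the block. By (10), both belong to $B_j^{Ch}(x(s))$ throughout the block. Use $\beta_j^+$ if $\hat x_j\le x_j$ at the start of the block, and $\beta_j^-$ otherwise.

Between jumps, the error $e=\hat x_j-x_j$ satisfies $\dot e=\omega(s)-e$. The forcing $\omega$ is bounded, and its sign is opposite to that of $e$ at the start of the block. Hence

$$|e_{\rm end}|\le\max\{\exp(-h)|e_{\rm start}|,\,Ch\}+(\text{total jump in the block}).$$

Earlier jumps are discounted exponentially in elapsed time, so $|e|\le Ch$ throughout. The claim follows from (10). □

Rounding the $\beta_l$ to a fixed $h$-net of $X$ changes only $C$. There are then finitely many lists, so a list can be chosen measurably.

*Step 1: reachable points have been visited.* By (3) and the Borel-Cantelli lemma, almost surely $\Delta_{T_k}\le h_k^{3/2}$ for all large $k$. Let $Y_k$ be an $h_k$-net of the 2-neighborhood of $X$, with $|Y_k|\le Ch_k^{-d}$.

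Fix a large $k$ and $y\in Y_k$. Call a date at which a level-$k$ episode is due *favorable* if some rounded list satisfies the conclusion of Lemma 3 from the current profile to $y$. Call the episode *lucky* if it is held and its first trial actions are within $h_k$ of the chosen list.

At a favorable date, the level ends with conditional probability $p_k^2$. The episode is lucky with conditional probability at least $(1-p_k^2)p_k$. So the probability that the level ends at a favorable date, with no lucky episode before, is at most

$$\frac{p_k^2}{p_k^2+(1-p_k^2)p_k}\le p_k .$$

Since $\sum_k|Y_k|p_k<\infty$, almost surely this happens for only finitely many pairs $(k,y)$.

In a lucky episode with $\Delta_{T_k}\le h_k$, every trial on the list is accepted. Indeed, as long as this has been so, (3) gives $|\rho_t-\hat x|\le2h_k$. By (10) the current trial profile lies in $B^{Ch_k}(\rho_t)$, and $Ch_k+2\eta_t<\sqrt{h_k}$. The algorithm therefore comes within $Ch_k$ of $y$.

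Let $t_k$ be the date at which level $k$ ends. Almost surely, for all large $k$, we have shown:

$(*)$ If an $h_k$-chain leads from $\rho_{t_k}$ to a point $y$, then the algorithm came within $Ch_k$ of $y$ during level $k$.

*Step 2: $L$ is a sink.* Let $R_\varepsilon$ be the set of points reached from $L$ by one or more moves. A move follows a solution of (2) for a time in $[2,4]$ and then jumps by at most $\varepsilon$. Let $A_\varepsilon$ be the closure of the set of positions, at times $s\ge2$, of solutions starting in $L\cup R_\varepsilon$.

The set $A_\varepsilon$ is compact, and its open $\varepsilon$-neighborhood lies in $R_\varepsilon$. So it is trapping. It contains $L$ because $L$ is invariant.

Take $y\in\bigcap_\varepsilon A_\varepsilon$. After $t_k$ the bonus is at most $\sqrt{h_{k+1}}=h_k^2$. By (3) and (10), for large $k$ the noise-free path from $\rho_{t_k}$, driven by the actual targets, is an $h_k$-chain without jumps. It comes within $h_k$ of every point of $L$ at arbitrarily late times.

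Jump from this path to a point of $L$ from which $y$ is reached by moves with $\varepsilon=h_k$, and follow those moves. This is an $h_k$-chain from $\rho_{t_k}$ to $y$. By $(*)$, $y\in L$. Thus the ICT set $L$ equals $\bigcap_\varepsilon A_\varepsilon$, and is a sink. This also proves the "only if" part of the equivalence.

*Step 3: positive probability.* Let $V$ contain a sink. Finite intersections of trapping sets are trapping, so by compactness $V$ contains a nonempty trapping set $A$. Let $U$ and $T>0$ be as in Definition 3. Choose $\epsilon>0$ so that the closed $2\epsilon$-neighborhood of $A$ lies in $U\cap V$.

As $h\to0$, jump-free $h$-chains on $[0,2T]$ with bounded starting points have subsequences that converge uniformly to solutions of (2). This follows from the Arzelà-Ascoli theorem, (10) and convexity. So for some $h>0$, each such chain that starts within $\epsilon$ of $A$ is within $\epsilon$ of $A$ on $[T,2T]$. By induction it stays there at all later times.

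For large $t$, with positive probability the level is already so high that all later bonuses are below $h/2$. By full support, with positive probability $\rho_{t+1}$ is also within $\epsilon$ of $A$. By (3), $\Delta_{t+1}$ is then below any prescribed positive number with conditional probability at least $1/2$.

On this event the noise-free path from $\rho_{t+1}$ is an $h$-chain, and the algorithm stays within $\epsilon$ of it. Hence $L\subset V$. ∎
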